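\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\title{Universal low-rank tomography with few product bases:\\ stability at fixed rank and almost polynomial growth in the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tomography of $n$-qubit states of rank at most $r$ from one fixed list of product bases that has to work for all such states. The measurement axes are not restricted to the Pauli axes, and $d=2^n$.
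First, we give an explicit list of at most $(n+1)(2n+1)^{\lfloor\log_2 2r\rfloor}$ bases for which errors in the outcome distributions are amplified by at most $\exp(O(r\log(2r)\,n\log^3 n))$, whichever positive semidefinite matrix is fitted to the data. At fixed rank, every state is thus reconstructed to expected error $\varepsilon$ from $\mathrm{polylog}(d)$ settings and $d^{O((\log\log d)^3)}/\varepsilon^2$ copies. Any list of $\mathrm{polylog}(d)$ product bases amplifies errors by $d^{\Omega(1)}$.
Second, a different list of $n^2\log n\cdot(2r)^{O(\log\log 4r)}$ product bases determines every state of rank at most $r$ among all states, given exact probabilities. Here the exponent of $n$ is independent of the rank, and the growth in the rank is almost polynomial. At least $\Omega(n+r^{\log_2 3})$ bases are necessary.
\end{abstract}

\section{Introduction}
Quantum state tomography (QST) on a processor is usually done by rotating each qubit and reading all of them out. One such \emph{setting} is a product basis, and it returns a distribution on $d=2^n$ outcomes. Full tomography takes $3^n$ settings. A state of rank $r$ has only $O(rd)$ parameters, so one may hope that a very short list of settings identifies it.

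Compressed sensing does not realize this hope. It keeps one Pauli expectation value per setting, and it needs $O(rd\log^6 d)$ settings to cover all states of rank $r$ \cite{gross,liu}. Kim, Kollias, Kalev, Wei and Kyrillidis \cite{kim} work in this model when they analyze Momentum-Inspired Factored Gradient Descent (\texttt{MiFGD}). They also report preliminary evidence that $O(r\log d)$ random Pauli bases are enough when every outcome is kept, and they leave the analysis open.

We ask how close one can come to that count with a \emph{universal} guarantee: one list of settings, and no exceptional states. Pauli axes cannot give such a guarantee, because any subexponential list misses the phase of some GHZ state (Section~\ref{sec:lower}). Other axes, however, cost only a different single-qubit rotation.

Two difficulties then arise. The first is noise. Algebraic uniqueness proofs yield stability by compactness, with a constant that is not estimated \cite{baldwin,five}, so they give no bound on the number of copies. The second is the rank. A product basis has just $2n$ parameters, and the usual dimension count for generic measurements then asks for exponentially many bases. A direct argument is needed, and its cost should not be a power of $n$ that grows with $r$.

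Our contributions are the following.
\begin{itemize}
\item[$i)$] For each fixed rank, we prove a quantitative stability bound, uniform over all states, for an explicit list of $\mathrm{poly}(n)$ product bases. The amplification of errors is $d^{O((\log\log d)^3)}$.
\item[$ii)$] For every rank, we show that $n^2\log n\cdot(2r)^{O(\log\log 4r)}$ product bases determine each state of rank at most $r$ among all states, from exact data. The same number of random product bases almost surely separates all pairs of states of rank at most $r$.
\item[$iii)$] We give elementary lower bounds for both results. They show in particular that $O(r\log d)$ product bases cannot be universal for all $r$ and $d$.
\end{itemize}

\section{Results}
\subsection{Setup}
Throughout, $n\ge2$ and $1\le r<d$. The letters $C,c$ denote positive absolute constants that may change from line to line. We identify bit strings with subsets of $[n]$ and write $\oplus$ for the symmetric difference.

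A setting is specified by nonzero traceless Hermitian $2\times2$ matrices $O_1,\dots,O_n$; qubit $k$ is measured in the eigenbasis of $O_k$. For $S\subseteq[n]$, let $O_S$ act as $O_k$ on each $k\in S$ and as the identity elsewhere. Given settings $j=1,\dots,m$ and a $d\times d$ matrix $\Delta$, let $p_j(\Delta)$ be the diagonal of $\Delta$ in the $j$th basis. The sensing map is $\cA(\Delta)=(p_1(\Delta),\dots,p_m(\Delta))$. The operators $O_S$ of a setting span the matrices that are diagonal in its basis. Hence
\begin{equation}\label{eq:diag}
p_j(\Delta)=0\iff \Tr(\Delta O_S)=0\ \text{ for all }S,
\qquad
|\Tr(\Delta O_S)|\le\|O_S\|\,\|p_j(\Delta)\|_1 .
\end{equation}
Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_1$ is the $\ell_1$ norm of a vector or the trace norm of a matrix.

\begin{definition}
A list of settings is \emph{rank-$r$ strictly complete} \cite{baldwin} if $\cA(\rho)=\cA(\rho^\star)$ implies $\rho=\rho^\star$, for every $\rho\succeq0$ and every state $\rho^\star$ of rank at most $r$. It is \emph{$\Gamma$-stable} at rank $r$ if all such pairs satisfy
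\[
\|\rho-\rho^\star\|_1\le\Gamma\max_j\|p_j(\rho)-p_j(\rho^\star)\|_1 .
\]
\end{definition}
No rank or trace condition is imposed on $\rho$. We will only use that $\Delta=\rho-\rho^\star$ has at most $r$ negative eigenvalues, as in \cite{tasks}.

\subsection{The measurement settings and main results}
Both lists are built around one curve of product bases. For $\tau\in\R$ and $k\in[n]$, put
\[
B_k(\tau)=\sigma_x+(\tau-k)\sigma_z,\qquad
D_k(\tau)=\sigma_z-(\tau-k)\sigma_x,\qquad
f_k(\tau)=1+(\tau-k)^2 .
\]
The observables $B_k,D_k,\sigma_y$ have orthogonal axes, and $B_k^2=f_kI$ and $D_k=i\sigma_yB_k$. Let $\ket{z;\tau}$ be the product eigenvector on which each $B_k(\tau)$ has eigenvalue $(-1)^{z_k}\sqrt{f_k(\tau)}$. We call this basis the \emph{frame} $\tau$.

\begin{theorem}[Informal]
At fixed rank $r$, take the frames $\tau=0,\dots,n$ and change the axes of at most $\log_2 2r$ qubits at a time. The resulting list is $d^{O((\log\log d)^3)}$-stable. At any rank, suitable small tilts of all axes at once give a strictly complete list of size $n^2\log n\cdot(2r)^{O(\log\log4r)}$.
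\end{theorem}

The formal statements are Theorems~\ref{thm:stable} and~\ref{thm:count} in the Methods section. The mechanism behind them is as follows. When $\tau$ travels around the complex point $k+i$, the two outcomes of qubit $k$ are exchanged and nothing else changes. So, for a fixed set $F$, the $d$ entries $\bra{z;\tau}\Delta\ket{z\oplus F;\tau}$ are branches of one algebraic function, up to phases. At a generic $\tau$ they are all zero or all nonzero. At a well-chosen $\tau$, most of them are also not too small.

This symmetry is incompatible with low rank unless $\Delta$ has nonzero entries with $|F|\le\log_2 2r$. The first list measures all those entries. The second locates one of them without searching through all the small sets $F$.

\section{Discussion}
At fixed rank, universal tomography needs only $\mathrm{polylog}(d)$ single-qubit settings, and the cost in copies is almost polynomial in $d$. The stability bound holds for any positive semidefinite fit. In particular, it turns a small residual $\|\cA(UU^\dagger)-y\|_2$ into an error bound for the output $U$ of a factored method such as \texttt{MiFGD}. We do not prove that \texttt{MiFGD} converges on these data. A convex solver does find a suitable fit.

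Several limitations remain. The constants are far too large to guide an experiment. The bound tolerates a departure from rank $r$ only if that departure is small compared with $1/\Gamma$. For the second list we give no estimate of $\Gamma$. Finally, we do not reach either fully polynomial statement: a universal list of size $\mathrm{poly}(r,n)$, or a list of size $\mathrm{poly}(n)$ with $\Gamma=d^{O(1)}$ at fixed rank.

\subsection{Related Work}
\noindent\textit{Few entangled bases.}
The role of positivity in low-rank QST is developed in \cite{tasks,kkd,baldwin}. Five explicit bases determine every pure state among all states \cite{five}. That proof, like ours, interpolates a polynomial from the data. These bases are not required to be products, and the stability constants in \cite{baldwin,five} are not estimated.

\medskip\noindent\textit{Product bases.}
To our knowledge, the best published universal guarantee is the one that follows from the Pauli restricted isometry property \cite{liu}. It is far better conditioned than our lists, but it uses exponentially many settings. The inductive method of \cite{pereira} estimates pure states from $O(n)$ product bases, but its linear systems can be singular for some states. The algorithm of \cite{grewal} learns any pure state with a nearly optimal number of copies, using exponentially many randomly drawn Pauli bases.

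\medskip\noindent\textit{Rank-metric codes and identity testing.}
The bound $|F|\le\log_2 2r$ is a form of the minimum-distance bound for rank analogues of Reed--Muller codes over multiquadratic fields \cite{augot}. It is also close to low-support rank concentration \cite{fss}. Lemma~\ref{lem:isolate} adapts the doubling scheme of basis isolation \cite{agks}, with the weights of \cite{ks}. A $\log\log$ exponent appears in a similar way for commutative branching programs \cite{fss,gks}. Those results need low rank across many cuts of the variables. We have low rank across one cut only, between rows and columns. The curve of frames lets us use that single cut to control the zero pattern of $\Delta$.

\medskip\noindent\textit{Brownian motion.}
Estimating holomorphic functions along Brownian paths is classical \cite{davis,carne}. Lemma~\ref{lem:flat} combines this with a coupon-collector stopping rule in the style of \cite{ad}.

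\section{Methods}
Let $K=\lfloor\log_2 2r\rfloor$, so that $r<2^K\le2r$.

\begin{algorithm}[h]
\begin{algorithmic}
\STATE \textbf{Input:} rank bound $r$ and number of shots $N$.
\FOR{$\tau=0,\dots,n$ and all $A\subseteq F\subseteq[n]$ with $|F|\le K$}
\STATE Measure $N$ copies, using $D_k(\tau)$ on $A$, $\sigma_y$ on $F\setminus A$, and $B_k(\tau)$ on the other qubits.
\ENDFOR
\STATE Collect the empirical distributions in a vector $y$.
\STATE \textbf{Output:} a minimizer $\widehat\rho$ of $\|\cA(\rho)-y\|_2$ over $\rho\succeq0$.
\end{algorithmic}
\caption{Tomography along the curve of frames}\label{alg}
\end{algorithm}

\begin{theorem}[Universal stability]\label{thm:stable}
Algorithm~\ref{alg} uses $m\le(n+1)(2n+1)^K$ product bases. They are $\Gamma$-stable at rank $r$, with
\[
\Gamma=\exp\big(C\,r\log(2r)\,n\log^3n\big).
\]
For every state $\rho^\star$ of rank at most $r$, the output satisfies $\E\|\widehat\rho-\rho^\star\|_1\le2\Gamma\sqrt{dm/N}$.
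\end{theorem}

Thus $O(\Gamma^2dm^2/\varepsilon^2)$ copies give expected error $\varepsilon\le1$. The exponent of $n$ in this list grows with $r$. The next theorem removes that growth.

\begin{theorem}[Almost polynomial dependence on the rank]\label{thm:count}
There is a rank-$r$ strictly complete list of
\[
m\le n^2\log_2 n\cdot(2r)^{C\log_2\log_2 4r}
\]
product bases. Moreover, suppose that $m$ product bases are drawn with independent, uniformly random axes. With probability one, no two distinct states of rank at most $r$ have the same outcome distributions in all of them.
\end{theorem}

\begin{proposition}[Lower bounds]\label{prop:lower}
Consider any list of $m$ product bases, and let $\ell=\lfloor\log_2r\rfloor$.
\begin{itemize}
\item[$i)$] If the list separates all states of rank at most $r$, then $m\ge n-\ell+3^\ell$.
\item[$ii)$] If the list is $\Gamma$-stable at rank one, then $\Gamma\ge(4/\pi)^n/m$.
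\end{itemize}
\end{proposition}

\noindent\textbf{Notation for the proofs.}
Fix a $d\times d$ matrix $\Delta$. Let $Y_F$ act as $\sigma_y$ on $F$ and as the identity elsewhere. Define
\[
P_{F,S}(\tau)=\Tr\big(\Delta Y_FB_S(\tau)\big),
\]
which is a polynomial of degree at most $|S|$. Expanding the projector onto $\ket{z;\tau}$ gives
\begin{equation}\label{eq:entry}
e_F(z,\tau):=\bra{z;\tau}\Delta Y_F\ket{z;\tau}
=\frac1d\sum_{S\subseteq[n]}(-1)^{|z\cap S|}\,\frac{P_{F,S}(\tau)}{\prod_{k\in S}\sqrt{f_k(\tau)}} .
\end{equation}
Since $\sigma_y$ anticommutes with $B_k$, it swaps the two eigenvectors of $B_k$ up to phases. Therefore
\[
|e_F(z,\tau)|=\big|\bra{z;\tau}\Delta\ket{z\oplus F;\tau}\big| .
\]
Finally, set
\[
M_F=\sup_{\tau\in\R}\max_z|e_F(z,\tau)|,\qquad
\cS(\Delta)=\{F:\ P_{F,S}\not\equiv0\text{ for some }S\}.
\]
The operators $Y_FB_S(0)$ form a basis of all matrices, so $\cS(\Delta)$ is nonempty when $\Delta\neq0$.

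\section{Detailed proofs}
\subsection{Proof of Theorem~\ref{thm:stable}}
The number of settings is $(n+1)\sum_{\ell\le K}2^\ell\binom n\ell\le(n+1)(2n+1)^K$. Let $\Delta=\rho-\rho^\star$ and $\eta=\max_j\|p_j(\Delta)\|_1$. We bound $M_F$ first for small sets $F$, and then for all sets.

\medskip\noindent\textit{Small sets.}
Let $|F|\le K$ and $\tau\in\{0,\dots,n\}$. Up to a phase, $Y_FB_S(\tau)$ is a product observable of the setting $(\tau,F,A)$ with $A=F\cap S$. Its norm is at most $(n+1)^n$. By \eqref{eq:diag}, $|P_{F,S}(\tau)|\le(n+1)^n\eta$. Lagrange interpolation at the nodes $0,\dots,|S|$ then gives, for all real $\tau$,
\[
|P_{F,S}(\tau)|\le(n+1)^n\,\eta\,\big(2(|\tau|+n)\big)^{|S|}.
\]
We also have $|\tau|+n\le|\tau-k|+2n\le(2n+1)\sqrt{f_k(\tau)}$. So \eqref{eq:entry} yields
\begin{equation}\label{eq:small}
M_F\le e^{Cn\log n}\,\eta\qquad\text{for }|F|\le K .
\end{equation}

\medskip\noindent\textit{Large sets.}
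Let $|F|>K$ and $M_F>0$. Partition $F$ into parts $F_0,\dots,F_K$, each of size at least $|F|/(2K+2)$. Let $\mathcal U$ be the family of all $2^{K+1}$ unions of parts. Let $\mathcal U_0$ consist of the $2^K$ unions that omit $F_0$.

By Lemma~\ref{lem:flat}, there is a real $\tau$ at which the nonnegative quantity $\log(M_F/|e_F(z,\tau)|)$ has average at most $Cn\log^2n$ over $z$. Sum this quantity over the shifts $z\oplus A$ with $A\in\mathcal U_0$, and choose a $z$ where the sum is at most its average. Then
\begin{equation}\label{eq:large}
|e_F(z\oplus A,\tau)|\ge M_F/\Lambda\quad\text{for all }A\in\mathcal U_0,
\qquad\text{where }\Lambda=\exp(2^KCn\log^2n).
\end{equation}

Consider the principal submatrix of $\Delta$ in frame $\tau$ on the indices $z\oplus A$, $A\in\mathcal U$. Write it as $H+E$, where $H$ keeps only the entries that join $z\oplus A$ to $z\oplus A\oplus F$. The matrix $H$ is a direct sum of $2^K$ Hermitian $2\times2$ blocks with zero diagonal. By \eqref{eq:large}, it has $2^K\ge r+1$ eigenvalues that are at most $-M_F/\Lambda$. On the other hand, $H+E$ has at most $r$ negative eigenvalues, because $\Delta$ does. Weyl's inequality gives $\|E\|\ge M_F/\Lambda$.

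Every entry of $E$ is bounded in modulus by $M_{F'}$ for some $F'\in\mathcal U\setminus\{F\}$. Hence
\begin{equation}\label{eq:rec}
M_F\le2^{K+1}\Lambda\cdot\max\Big\{M_{F'}:\ |F'|\le\big(1-\tfrac1{2K+2}\big)|F|\Big\}.
\end{equation}

\medskip\noindent\textit{Conclusion.}
At most $\lceil(2K+2)\log n\rceil$ applications of \eqref{eq:rec} lead to a set of size at most $K$. Using \eqref{eq:small} and $2^K\le2r$, we obtain
\[
\max_FM_F\le\exp\big(Cr\log(2r)\,n\log^3n\big)\,\eta .
\]
Every entry of $\Delta$ in frame $0$ is bounded by $\max_FM_F$, so $\|\Delta\|_1\le d^{3/2}\max_FM_F$. This proves stability.

For the last claim, $\E\|y-\cA(\rho^\star)\|_2^2\le m/N$. Since $\rho^\star$ is feasible, $\|\cA(\widehat\rho-\rho^\star)\|_2\le2\|y-\cA(\rho^\star)\|_2$. It remains to apply stability together with $\|p_j(\cdot)\|_1\le\sqrt d\,\|\cA(\cdot)\|_2$. \qed

\subsection{Proof of Theorem~\ref{thm:count}}
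Let $\cK$ be the union of two closed cones: the Hermitian matrices with at most $r$ negative eigenvalues, and the complex matrices of rank at most $2r$. We construct a list for which $\cA(\Delta)\ne0$ for every nonzero $\Delta\in\cK$. The first cone gives strict completeness. The second will give the statement about random bases.

\medskip\noindent\textit{The list.}
Take the family $\cW$ of weights and the integer $Q$ from Lemma~\ref{lem:isolate}. Let $q_k$ be the $k$th prime, and let $t_0>0$ be chosen below. Use the settings
\[
O_k=B_k(\tau)+t\,\lambda^{w(k)}\big(\sigma_y+q_k^{\,b}D_k(\tau)\big),\qquad k\in[n],
\]
indexed by
\[
w\in\cW,\quad \tau\in\{0,\dots,n\},\quad \lambda\in\{1,\dots,Q+1\},\quad b\in\{0,\dots,2^K-1\},\quad t\in\{0,t_0,\dots,Kt_0\}.
\]
Each $O_k$ is nonzero, since $B_k$ is orthogonal to the other two terms. There are $|\cW|(n+1)(Q+1)2^K(K+1)$ settings. By Lemma~\ref{lem:isolate}, this is within the stated bound.

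\medskip\noindent\textit{The Taylor coefficients detect $\cK$.}
Write $w(F)=\sum_{k\in F}w(k)$ and $q_A=\prod_{k\in A}q_k$. Since $D_k=i\sigma_yB_k$, the coefficient of $t^\ell$ in $\Tr(\Delta O_S)$ is
\begin{equation}\label{eq:taylor}
\sum_{F\subseteq S,\ |F|=\ell}\lambda^{w(F)}\sum_{A\subseteq F}i^{|A|}\,q_A^{\,b}\,P_{F,\,A\cup(S\setminus F)}(\tau).
\end{equation}
Let $\Phi_0(\Delta)$ be the vector of these coefficients, for all $\ell\le K$, all $S$, and all listed $w,\tau,\lambda,b$. Suppose that $\Phi_0(\Delta)=0$ for some nonzero $\Delta\in\cK$. The expression \eqref{eq:taylor} has degree at most $n$ in $\tau$ and at most $Q$ in $\lambda$. It therefore vanishes identically in both variables.

Let $\ell$ be the least size of a member of $\cS(\Delta)$. By Lemma~\ref{lem:isolate}, $\ell\le K$, and some $w\in\cW$ has a unique minimizer $F$ among the members of that size. Sets outside $\cS(\Delta)$ contribute nothing to \eqref{eq:taylor}. Taking the coefficient of $\lambda^{w(F)}$ thus gives
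\[
\sum_{A\subseteq F}i^{|A|}\,q_A^{\,b}\,P_{F,\,A\cup(S\setminus F)}\equiv0
\qquad\text{for all }S\supseteq F\text{ and }0\le b<2^K .
\]
The numbers $q_A$ are distinct, so this Vandermonde system forces each polynomial to vanish. Every subset of $[n]$ has the form $A\cup(S\setminus F)$. Hence $F\notin\cS(\Delta)$, a contradiction.

\medskip\noindent\textit{Choice of $t_0$.}
Define $\Phi_{t_0}$ like $\Phi_0$, but replace the coefficient of $t^\ell$ by the divided difference at $0,t_0,\dots,\ell t_0$. By \eqref{eq:diag}, $\cA(\Delta)=0$ implies $\Phi_{t_0}(\Delta)=0$. The linear maps $\Phi_{t_0}$ converge to $\Phi_0$ as $t_0\to0$. The map $\Phi_0$ has no zero on the unit sphere of $\cK$, which is compact. So $\Phi_{t_0}$ has no zero there for all sufficiently small $t_0$. Fix such a $t_0$.

\medskip\noindent\textit{Random bases.}
Write the observables of a general list as $O^{(j)}_k=a_{jk}\cdot(\sigma_x,\sigma_y,\sigma_z)$, and allow $a_{jk}\in\mathbb C^3$. Let $Z\subseteq\mathbb C^{3nm}$ be the set of parameters for which some nonzero $\Delta$ of rank at most $2r$ satisfies $\Tr(\Delta O^{(j)}_S)=0$ for all $j$ and $S$. Such matrices form a projective variety, so $Z$ is Zariski closed by elimination theory. The list above lies outside $Z$. Hence the real points of $Z$ have Lebesgue measure zero. Independent Gaussian vectors $a_{jk}$ have uniform directions and almost surely avoid $Z$. Finally, a difference of two states of rank at most $r$ has rank at most $2r$. \qed

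\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:lower}
Given a single-qubit basis $\{a_k,a_k^\perp\}$ on each of several qubits, put
\[
G=\bigotimes_k\ket{a_k}\bra{a_k^\perp}+\bigotimes_k\ket{a_k^\perp}\bra{a_k}.
\]
This is the difference of two orthogonal GHZ states, so $\|G\|_1=2$. Let $\theta_{jk}$ be the angle between the Bloch axis of $a_k$ and the axis that setting $j$ uses on qubit $k$. The diagonal of $\ket{a_k}\bra{a_k^\perp}$ in that basis has $\ell_1$ norm $\sin\theta_{jk}$. Therefore
\begin{equation}\label{eq:ghz}
\|p_j(G)\|_1\le2\prod_k\sin\theta_{jk}.
\end{equation}

$i)$ Adding bases if necessary, suppose that $m=n-\ell+3^\ell-1$. Build $G$ on the first $n-\ell\ge1$ qubits, taking $a_k$ along the axis of setting $k$ on qubit $k$. Then $G$ has zero diagonal in the first $n-\ell$ settings.

On the last $\ell$ qubits, the real span of $\{\sigma_x,\sigma_y,\sigma_z\}^{\otimes\ell}$ has dimension $3^\ell$. By \eqref{eq:diag}, having zero diagonal in a product basis is a single linear condition on this space. So some $T\neq0$ in it has zero diagonal in the remaining $3^\ell-1$ settings. Thus $\cA(G\otimes T)=0$. The spectrum of $G\otimes T$ is symmetric about zero, and its rank is at most $2^{\ell+1}$. After normalization, its positive and negative parts are distinct states of rank at most $r$ with the same data.

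$ii)$ Build $G$ on all $n$ qubits with independent uniform axes. Then $\E\sin\theta_{jk}=\pi/4$. By \eqref{eq:ghz}, some choice of axes has $\sum_j\|p_j(G)\|_1\le2m(\pi/4)^n$. \qed

\medskip
If all settings are Pauli bases, draw each axis of $G$ from the three Pauli axes instead. The product in \eqref{eq:ghz} is then nonzero with probability $(2/3)^n$. This is the GHZ obstruction mentioned in the Introduction.

\section{Supporting lemmata}
The first two lemmata hold for an arbitrary matrix $\Delta$. Low rank enters only in the last two.

\begin{lemma}[Zero pattern]\label{lem:pattern}
There is a real $\tau$ such that, for all $z$ and $z'$,
\[
\bra{z;\tau}\Delta\ket{z';\tau}\ne0\iff z\oplus z'\in\cS(\Delta).
\]
\end{lemma}
\begin{proof}
If $F\notin\cS(\Delta)$, then $e_F(z,\cdot)\equiv0$ by \eqref{eq:entry}. Conversely, suppose that $e_F(z,\cdot)\equiv0$ on $\R$ for one $z$. The roots $k\pm i$ of the polynomials $f_k$ are simple and all distinct. Analytic continuation along a loop around $k+i$ alone changes the sign of $\sqrt{f_k}$ and of no other square root. It therefore turns $e_F(z,\cdot)$ into $e_F(z\oplus\{k\},\cdot)$. So $e_F(z',\cdot)\equiv0$ for every $z'$, and Fourier inversion in \eqref{eq:entry} gives $F\notin\cS(\Delta)$.

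For $F\in\cS(\Delta)$, each $e_F(z,\cdot)$ is thus a nonzero real-analytic function. Choose $\tau$ outside the countably many zeros of these functions.
\end{proof}

\begin{lemma}[Flatness]\label{lem:flat}
If $M_F>0$, there is a real $\tau$ such that
\[
\frac1d\sum_z\log|e_F(z,\tau)|\ge\log M_F-Cn\log^2n .
\]
\end{lemma}
\begin{proof}
We start a Brownian path at a large entry and stop it once all $n$ outcome bits have been randomized.

\medskip\noindent\textit{The surface.}
Let
\[
\Sigma=\{(\tau,x)\in\mathbb C\times\mathbb C^n:\ x_k^2=f_k(\tau)\text{ for all }k\}.
\]
The branch points $k\pm i$ are distinct, so $\Sigma$ is a smooth connected Riemann surface. Let $\iota_k$ be its involution $x_k\mapsto-x_k$. On $\Sigma$ define
\[
g(\tau,x)=\Tr\Big(\Delta Y_F\bigotimes_k\big(x_kI+B_k(\tau)\big)\Big),
\qquad
\varphi=\log|g|-\frac n2\log(1+|\tau|^2).
\]
The function $g$ is holomorphic, and it is a polynomial of total degree at most $n$ in $(\tau,x)$. Hence $\varphi$ is bounded above.

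Over a real $\tau$, the points of $\Sigma$ are $x_k=(-1)^{z_k}\sqrt{f_k(\tau)}$. At such a point, $x_kI+B_k$ is $2x_k$ times an eigenprojector of $B_k$, so
\begin{equation}\label{eq:real}
\varphi=\log|e_F(z,\tau)|+\beta(\tau),\qquad
\beta(\tau)=n\log2+\frac12\sum_k\log\frac{f_k(\tau)}{1+\tau^2}.
\end{equation}
Each ratio in the sum lies between $1/(2+2n^2)$ and $2+2n^2$. Thus $|\beta|\le Cn\log n$. Choose a point $\xi_0\in\Sigma$ over the real axis at which $|e_F|\ge M_F/2$.

\medskip\noindent\textit{The path.}
Let $\tau_t$ be Brownian motion on the Riemann sphere, with generator $\mathcal L=(1+|\tau|^2)^2\partial_\tau\partial_{\bar\tau}$, started at the projection of $\xi_0$. Almost surely it avoids $\infty$ and the branch points, so it lifts to a path $\xi_t$ on $\Sigma$ starting at $\xi_0$. The lift almost surely avoids the isolated zeros of $g$.

The function $\log|g|$ is harmonic away from these zeros, and $\mathcal L\log(1+|\tau|^2)=1$. So $\varphi(\xi_t)+nt/2$ is a local martingale. Let $T$ be a stopping time of finite mean, which may also use independent coin tosses. Localize, and apply the reverse Fatou lemma, which is allowed because $\varphi$ is bounded above. This gives
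\begin{equation}\label{eq:sub}
\E\,\varphi(\xi_T)\ge\varphi(\xi_0)-\frac n2\,\E T .
\end{equation}
The identity $\mathcal L\log(1+|\tau|^2)=1$ also shows that $\{|\tau|\ge R\}$ is reached in mean time at most $\log(1+R^2)$, from any starting point. By rotation invariance, a spherical cap of radius $\delta\le1/2$ is reached in mean time at most $C\log(1/\delta)$. Likewise, the real axis is reached in mean time at most $\log2$.

\medskip\noindent\textit{Randomizing one bit.}
The discs $V_k=\{|\tau-k-i|<1/2\}$ are disjoint and avoid the real axis. The closure of each contains exactly one branch point. A \emph{$k$-trial} starts when $\tau_t$ reaches the circle $|\tau-k-i|=1/8$ while no trial is running. It ends when $\tau_t$ leaves $V_k$.

Each component of $\Sigma$ over $V_k$ is a unit disc in a coordinate $\zeta$ with $\zeta^2=2(\tau-k-i)$. On it, $\iota_k$ acts as $\zeta\mapsto-\zeta$. A trial starts at $|\zeta|=1/2$. By conformal invariance, its exit point has the Poisson density $\kappa\ge1/3$ with respect to the uniform probability measure on $|\zeta|=1$. At the exit, declare the trial \emph{successful} with probability $1/(3\kappa)$. Given the past at the start of the trial, success has probability $1/3$. Given success as well, the exit point is uniform on the circle.

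Let $T_k$ be the end of the first successful $k$-trial. Let $T$ be the first time after $\max_kT_k$ at which $\tau_t$ is real.

\medskip\noindent\textit{The mean of $T$.}
The disc $|\tau-k-i|\le1/8$ is a spherical cap of radius at least $c/n^2$. A running trial ends before the real axis is reached. So, given the past, the next new $k$-trial is completed within mean time $C\log n$, and it succeeds with probability $1/3$. The conditional mean of the time remaining until $T_k$ is therefore always at most $C_1\log n$, for an absolute constant $C_1$. Repeated use of Markov's inequality gives
\[
\Pr(T_k>2C_1l\log n)\le2^{-l}\qquad\text{for }l=1,2,\dots
\]
A union bound over $k$ then yields $\E T\le C\log^2n$.

\medskip\noindent\textit{The law of $\xi_T$.}
Fix $k$, and let $J$ be the set of qubits that have had a successful trial by time $T_k$. Apart from $k$ itself, $J$ is determined before the successful $k$-trial starts. The exit point of that trial is uniform on its circle. So $(\xi_{T_k},J)$ and $(\iota_k\xi_{T_k},J)$ have the same law. The rules that lead from $(\xi_{T_k},J)$ to $\xi_T$ commute with $\iota_k$. By the strong Markov property, the law of $\xi_T$ is invariant under $\iota_k$.

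This holds for every $k$. Hence, given $\tau_T$, the point $\xi_T$ is uniform among the $d$ points above $\tau_T$. Combining \eqref{eq:real} and \eqref{eq:sub}, we get
\[
\E\Big[\frac1d\sum_z\log|e_F(z,\tau_T)|\Big]\ge\log M_F-Cn\log^2n .
\]
Some real value of $\tau_T$ attains at least this mean.
\end{proof}

For a family $\cF$ of sets, its \emph{shadow} is the family of all subsets of members of $\cF$.

\begin{lemma}[Few partial sums]\label{lem:sums}
Let $0\ne\Delta\in\cK$. Give each qubit a positive weight $\omega(k)$ in $\mathbb Z^e$, ordered lexicographically, and extend $\omega$ additively to sets. Let $\cF$ be the family of minimizers of $\omega$ on $\cS(\Delta)$. Then $\omega$ takes at most $2r+1$ values on the shadow of $\cF$.
\end{lemma}
\begin{proof}
Write $\Delta$ in the frame of Lemma~\ref{lem:pattern}, and let $\mu$ be the minimum weight. Let $a_1<\dots<a_u$ be the values of $\omega$ on the shadow. For each $j$, choose $A_j\subseteq F_j\in\cF$ with $\omega(A_j)=a_j$, and put $A'_j=F_j\setminus A_j$.

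The entry of $\Delta$ in position $(A_j,A'_j)$ is nonzero. For $j<l$ we have
\[
\omega(A_j\oplus A'_l)\le a_j+\mu-a_l<\mu,
\]
so the entry in position $(A_j,A'_l)$ is zero. These entries form an invertible triangular matrix. Hence the rows $A_1,\dots,A_u$ of $\Delta$ are linearly independent. If $\Delta$ has rank at most $2r$, we are done.

Otherwise $\Delta$ is Hermitian with at most $r$ negative eigenvalues. Let $h$ be the number of indices $j$ with $2a_j<\mu$. The set of values is symmetric under $a\mapsto\mu-a$, so $u\le2h+1$. For $j,l\le h$ we have $\omega(A_j\oplus A_l)\le a_j+a_l<\mu$. Thus the quadratic form of $\Delta$ vanishes on the span of the basis vectors $A_1,\dots,A_h$.

Suppose that $h>r$. Then this span contains a nonzero vector $v$ in the nonnegative spectral subspace of $\Delta$. Since $v^\dagger\Delta v=0$, we get $\Delta v=0$. This contradicts the independence of the rows. So $h\le r$.
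\end{proof}

\begin{lemma}[Isolation]\label{lem:isolate}
There are a family $\cW$ of maps $w:[n]\to\mathbb Z_{\ge0}$ and an integer $Q$ with
\[
|\cW|\le\log_2n\cdot(2r)^{C\log_2\log_24r},\qquad Q\le n\,(2r)^{C\log_2\log_24r},
\]
such that $w(F)\le Q$ whenever $w\in\cW$ and $|F|\le K$, and the following holds. For every nonzero $\Delta\in\cK$, the smallest members of $\cS(\Delta)$ have size at most $K$, and some $w\in\cW$ has a unique minimizer among them.
\end{lemma}
\begin{proof}
\textit{Size.}
Let $F$ be a smallest member of $\cS(\Delta)$, and let $\ell=|F|$. In the frame of Lemma~\ref{lem:pattern}, take the principal submatrix of $\Delta$ indexed by the subsets of $F$. Its nonzero entries are exactly those in the positions $(A,F\setminus A)$. So its rank is $2^\ell$. If $\Delta$ is Hermitian and $\ell\ge1$, it has $2^{\ell-1}$ negative eigenvalues. For both cones we get $2^\ell\le2r$, that is, $\ell\le K$.

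\medskip\noindent\textit{The weights.}
Put $s=2r+1$ and $L=\lceil\log_2K\rceil$. Choose a prime $p$ with $s^6<p\le2s^6$. A random map $[n]\to[s^2]$ is injective on a given set of at most $s$ qubits with probability greater than $1/2$. By a union bound, there is a family $\mathcal H$ of at most $\lceil s\log_2n\rceil$ maps such that every such set is mapped injectively by one of them.

For $h\in\mathcal H$ and $\alpha_1,\dots,\alpha_L\in\{0,\dots,p-1\}$, define
\[
w_0(k)=k,\qquad w_l(k)=\alpha_l^{h(k)}\bmod p\quad(1\le l\le L),\qquad w=\sum_{l=0}^L(Kp)^{L-l}w_l .
\]
Let $\cW$ consist of all these $w$, and put $Q=K(n+1)(Kp)^L$. Then $|\cW|\le|\mathcal H|\,p^L$, and the stated bounds follow. If $|F|\le K$ and $l\ge1$, then $0\le w_l(F)<Kp$. So on sets of size at most $K$, the weight $w$ induces the lexicographic order of $(w_0,\dots,w_L)$.

\medskip\noindent\textit{Doubling.}
Let $\cF_l$ be the family of minimizers on $\cS(\Delta)$ of the lexicographic weight $(1,w_0,\dots,w_l)$. Its first coordinate measures cardinality. We choose $h,\alpha_1,\dots,\alpha_L$ so that, for each $l$, the shadow of $\cF_l$ has at most $s$ sets of size at most $2^l$.

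For $l=0$, sets of size at most one have distinct weights, so the claim follows from Lemma~\ref{lem:sums}. In particular, the union $R$ of the members of $\cF_0$ has at most $s$ elements. Choose $h\in\mathcal H$ injective on $R$.

Assume the claim for some $l<L$. A set of size at most $2^{l+1}$ is a union of two subsets of size at most $2^l$. So the shadow of $\cF_l$ has at most $s^2$ sets of size at most $2^{l+1}$. For two distinct such sets $A,A'\subseteq R$, the polynomial
\[
\sum_{k\in A}\alpha^{h(k)}-\sum_{k\in A'}\alpha^{h(k)}
\]
is nonzero modulo $p$ and has degree at most $s^2$. There are fewer than $s^4$ pairs, so fewer than $s^6<p$ values of $\alpha$ are roots of any of these polynomials. Choose $\alpha_{l+1}$ among the other values. Then $w_{l+1}$ is injective on those shadow sets. Since $\cF_{l+1}\subseteq\cF_l$, Lemma~\ref{lem:sums} gives the claim for $l+1$.

Finally, $2^L\ge K$. If $L\ge1$, then $w_L$ is injective on $\cF_{L-1}$ itself, so $\cF_L$ has one member. If $L=0$, then $K=1$ and $w_0$ already separates the candidates.
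\end{proof}

\end{document}
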